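# Load-Side Control with Limited Capacity: Confining Renewable Variation in Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load-side controllers that cancel a time-varying power imbalance locally need, in every area, as much controllable load as there is variation. This paper studies what remains possible when some areas fall short. We consider linearized swing dynamics with uniformly bounded parameters, started from a scheduled equilibrium and driven by an arbitrary imbalance of bounded amplitude. An area is called disturbed if its frequency or one of its tie-line flows can ever leave the schedule. Each load applies an ideal relay to a local proportional-integral signal with a sufficiently slow integral term, without communication. If the network has polynomial growth, we prove that the number of disturbed areas is at most a constant times the total capacity shortage, measured in units of a reserve margin. The constant is independent of the network size, and the network may be underdamped. When each area has a surplus or a deficit of at least that margin, no centralized strategy with perfect foresight does better by more than a constant factor. On uniform periodic meshes whose variation comes only from large sources, this factor tends to one. The growth condition cannot be dropped from the linear bound: on deep, lightly damped regular trees, every strategy disturbs a superlinear number of areas.

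## 1. Introduction

### 1.1. Background

Frequency control in an interconnected grid should keep the frequency nominal and the tie-line flows on schedule. Controllable loads can serve both aims (Zhao et al., 2014; Mallada et al., 2017), and they are fast enough to follow wind and solar power. Wang et al. (2018) proposed to divide the task. The forecast part of the imbalance is dispatched economically over the whole network, and the unknown variation is cancelled in the area where it arises.

The second step presupposes that every area can match its own variation. A large wind farm surrounded by small loads cannot. Its variation must leave through the tie lines, which moves the angles of the neighboring areas, and then those of their neighbors. We ask how far it has to spread.

Power balance suggests that a variation of amplitude $F$ should involve about $F/c$ loads of capacity $c$. This count ignores the dynamics. A varying injection travels as an electromechanical wave, and a load that sees only local signals need not act in phase with the source. We show that the count is nevertheless right, up to a constant, on networks of polynomial growth, and that it is wrong on lightly damped trees.

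### 1.2. Related Work

Work on time-varying imbalance falls roughly into two groups. The first rejects the disturbance everywhere. Trip et al. (2016) use an internal model of a known exosystem. Wang et al. (2018) adapt the internal model to finitely many sinusoids of unknown frequencies, and He and Huang (2026) reject such signals in a class of nonlinear systems without an excitation condition. Sliding modes reject any bounded matched disturbance (Utkin, 1992) and have been used in frequency control (Trip et al., 2019). Exact rejection by these methods requires the actuator to reproduce the disturbance. Capacity limits are treated for constant imbalance by Wang et al. (2019a), with power balanced either in each area or over the entire network. Ajeyemi and Dall'Anese (2026) keep the frequency in a band by local filters, and handle power limits by comparison with the unsaturated loop.

The second group keeps the effect of a disturbance local. System level synthesis designs controllers whose responses have a prescribed spatial support (Wang et al., 2019b), also under saturation (Yu and Ho, 2020). It uses a model and communication, and the feasibility of a given support is decided by solving an optimization problem. Lebon et al. (2026) minimize the number of inputs needed to decouple given nodes from a disturbance. Guo et al. (2021) study how topology localizes the steady-state effect of line failures.

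To our knowledge, none of these works gives a law relating the size of the affected region to the available capacity under arbitrary time variation, even for centralized control.

### 1.3. Contribution

We keep the network model of Wang et al. (2018), add capacity limits, and drop every assumption on the waveform of the imbalance. The controller is a classical relay. The results concern what a network of such relays does once some of them are overpowered. Unless stated otherwise, they assume bounded parameters, a slow integral term (A1 below), and a start from equilibrium.

- On any graph with line parameters bounded below, the disturbed areas stay within a bounded distance of the areas that lack a reserve. The distance depends on the total shortage, but not on the network size (Theorem 4).
- On networks of polynomial growth, the number of disturbed areas is at most linear in the total shortage. If no area is borderline, this is optimal up to a constant factor among all strategies, including centralized ones that know the future. This is the main result (Theorem 7).
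- The factor tends to one on uniform periodic meshes with only large sources (Theorem 11). On overdamped networks with enough total capacity, the areas whose frequency deviates are identified exactly (Theorem 12).
- On deep, lightly damped regular trees, every strategy disturbs at least a constant times $(F/c)^\alpha$ areas, where $\alpha>1$ and $\alpha\to2$ as the damping vanishes (Theorem 13).

Several tools are borrowed. The static allocation is the divisible sandpile of Levine and Peres (2009). For parabolic problems, bounded support follows from comparison (Brezis and Friedman, 1976) or from weighted energies (Antontsev et al., 2002). Comparison extends to overdamped second-order networks (Baesens and MacKay, 2004), but fails for underdamped ones. The new step is a comparison principle for time-averaged angles that holds at every positive damping (Lemma 6). It rests on a size-independent estimate of how fast the frequency can change (Lemma 5).

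### 1.4. Organization

Section 2 states the models and the problems. Section 3 gives the static allocation and the controller. Section 4 proves confinement, the size bound and stability. Section 5 treats finite gain, measurement errors and faulty loads. Section 6 analyzes three classes of networks, and Section 7 concludes.

## 2. Problem Formulation

### 2.1. Model of Power Network

The network is a connected graph with areas $N=\{1,\dots,n\}$ and tie lines $\mathcal E$. For $S\subseteq N$, let $N_r(S)$ be the set of areas within graph distance $r$ of $S$. All variables are deviations from a scheduled equilibrium, for example the economic dispatch of the forecast. The dynamics are

$$\dot\theta=\omega,\qquad M\dot\omega+D\omega+L\theta=q-u. \tag{1}$$

Here $\theta$, $\omega$, $q$ and $u$ collect the angles, frequencies, uncontrollable injections and controllable loads. The matrices $M$ and $D$ are diagonal and positive. The matrix $L$ is the Laplacian with line parameters $B_{jk}>0$, and $b_j:=\sum_kB_{jk}$. Except in Section 4.4, the system starts from rest, and all signals are zero for $t<0$.

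Put $Z(z):=z^2M+zD+L$. For $\operatorname{Re}z\ge0$ and $z\ne0$, we have $\operatorname{Re}(x^*Z(z)x/z)\ge x^*Dx$. Hence $zZ(z)^{-1}$ has no pole in the closed right half-plane. Its impulse response $g(t)$ is symmetric and decays exponentially, and $\omega=g*(q-u)$. Since $LZ^{-1}=I-(zM+D)zZ^{-1}$, bounded inputs give bounded $\omega$ and $L\theta$. In particular, $\theta$ is bounded whenever one angle is identically zero.

### 2.2. Model of Power Imbalance

An imbalance is *admissible* if it is measurable and $|q_j(t)|\le A_j$ for all $j$ and $t$. The loads must satisfy $|u_j(t)|\le c_j$, where $c_j>0$. The amplitudes $A_j$ are unknown to the controller and may far exceed $c_j$.

Given a *margin* $\sigma>0$, the *shortage* of area $j$ is

$$E_j:=(A_j-c_j+\sigma)^+,\qquad\text{so that}\qquad A_j-c_j\le E_j-\sigma. \tag{2}$$

An area that covers its own variation with $\sigma$ to spare has no shortage. The margin is used only in the analysis. If all capacities equal $c$, the choice $\sigma=c$ gives $E=A$.

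**Remark 1 (Power variation).** Admissible imbalances include forecast offsets, any number of sinusoids, bounded turbulence and forced oscillations. The results hold path by path, so $q$ may also depend on the state of the network.

### 2.3. The Disturbed Region

A *strategy* assigns to each admissible $q$ a measurable $u$ within the limits. It may use the whole model and the whole future of $q$.

**Definition 1.** For a given strategy, $\mathcal M$ is the set of areas $j$ such that $\omega_j\not\equiv0$ for some admissible $q$. The *disturbed region* is $\mathcal D:=N_1(\mathcal M)$.

Thus an area lies outside $\mathcal D$ exactly when its frequency is nominal and all its tie lines are on schedule, at all times and for all admissible imbalances. We consider three problems.

- **P1:** Finding how small any strategy can make $\mathcal D$;
- **P2:** Reaching that size with local feedback;
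- **P3:** Preserving confinement under finite gain, measurement errors and faulty loads.

## 3. Controller Design

### 3.1. Allocation of a Constant Imbalance

Suppose that each area absorbs what it can of a constant injection $\mu$, and raises its angle just enough to export the rest. This is the divisible sandpile. The next lemma collects known facts about it (Levine and Peres, 2009). Its second assertion is a discrete form of the contraction of Brezis and Strauss (1973).

**Lemma 1.** Let $\mu\ge0$ and $v>0$ be vectors with $\|\mu\|_1\le\|v\|_1$. Among the vectors $h\ge0$ with $Lh\ge\mu-v$, there is a least one, denoted $h[\mu,v]$. With $h=h[\mu,v]$ and $\nu:=\mu-Lh$, the following hold.

1. $0\le\nu\le v$, $\|\nu\|_1=\|\mu\|_1$, $\nu=v$ on $\operatorname{supp}h$, and $\operatorname{supp}h\ne N$.
2. If $\nu'$ corresponds to $\mu'$ and the same $v$, then $\|\nu-\nu'\|_1\le\|\mu-\mu'\|_1$.

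*Proof.* A feasible vector is obtained by solving $Lh=\mu-v\|\mu\|_1/\|v\|_1$ and adding a constant. The feasible set is closed under entrywise minima, because $L$ has nonpositive off-diagonal entries. A feasible minimizer of $\|h\|_1$ is therefore the least element.

If $h_j>0$ and $\nu_j<v_j$, then $h_j$ could be lowered. If all entries were positive, a constant could be subtracted. Where $h_j=0$, we have $\nu_j\ge\mu_j\ge0$. Together with $\mathbf 1^TL=0$, this gives the first assertion.

By the first assertion, $h_j>h'_j$ implies $\nu_j\ge\nu'_j$, and symmetrically. Set $w_j=\operatorname{sign}(h_j-h'_j)$ if $h_j\ne h'_j$, and $w_j=\operatorname{sign}(\nu_j-\nu'_j)$ otherwise. Every line contributes a nonnegative term to $w^TL(h-h')$. Hence $\|\nu-\nu'\|_1=w^T(\nu-\nu')\le w^T(\mu-\mu')\le\|\mu-\mu'\|_1$. ∎

### 3.2. Controller for a Varying Imbalance

Each area forms the proportional-integral signal $s_j:=\omega_j+\kappa\theta_j$ from its own frequency, and applies

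$$u_j=c_j\operatorname{sign}s_j\quad\text{if }|s_j|>\delta,\qquad u_j\in[-c_j,c_j]\quad\text{if }|s_j|\le\delta. \tag{3}$$

The ideal relay is $\delta=0$. For $\delta>0$, any measurable choice inside the band is allowed. We make the following assumption, in which $\Lambda\ge1$ is arbitrary.

- **A1:** For all $j$, $\ \Lambda^{-1}\le M_j,D_j\le\Lambda$, $\ b_j\le\Lambda$, $\ c_j\le\Lambda\sigma$, and $0<\kappa\le D_j/(2M_j)$.

The last inequality is the only model information that the controller uses. No relation between damping and line parameters is assumed.

### 3.3. Closed-loop Dynamics

With $D'_j:=D_j-\kappa M_j\ge D_j/2$, system (1) becomes

$$\dot\theta=-\kappa\theta+s,\qquad M\dot s=-D'\omega-L\theta+q-u. \tag{4}$$

On a line $(k,l)$, write $\nabla x:=x_k-x_l$ and $\hat x:=(x_k+x_l)/2$. For weights $\phi\ge0$, define

$$V_\phi:=\frac12\sum_k\phi_k\big(M_ks_k^2+\kappa D'_k\theta_k^2\big)+\frac12\sum_{\mathcal E}B\hat\phi\,(\nabla\theta)^2 .$$

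Multiplying the second equation of (4) by $\phi_ks_k$ and using $\nabla(\phi s)=\hat\phi\nabla s+\hat s\nabla\phi$ gives

$$\dot V_\phi=-\sum_k\phi_k\big[D'_k\omega_k^2+s_k(u_k-q_k)\big]-\sum_{\mathcal E}B\big[\kappa\hat\phi(\nabla\theta)^2+\hat s\,\nabla\phi\,\nabla\theta\big]. \tag{5}$$

We write $V$ for the case $\phi=\mathbf 1$. For $\delta=0$, global solutions exist in the sense of Filippov (1988). They are unique, by (5) applied to the difference of two solutions and the monotonicity of the relay. Thus (3) with $\delta=0$ defines a strategy.

Multiplying all signals and $A,c,\sigma,\delta$ by one positive factor preserves the closed loop. We therefore take $\sigma=1$ in the proofs. There, $C$ denotes constants that depend only on the parameters named in the statement being proved.

## 4. Confinement and Stability

### 4.1. A Limit for All Strategies

**Theorem 2.** For every strategy, the following assertions are true.

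1. If $\mathcal D\ne N$, then $\mathcal D$ contains every area with $A_j>c_j$, and $\sum_{j\in\mathcal D}A_j\le\sum_{j\in\mathcal D}c_j$.
2. If $\|A\|_1\le\|c\|_1$, then $\mathcal M$ is not a proper subset of $\operatorname{supp}h[A,c]$.

*Proof.* We may assume $\mathcal M\ne N$. Take $q(t)=A$ for $t\ge0$. Then $\theta$ and $\omega$ are bounded. Let $x$ be a limit point of $T^{-1}\int_0^T\theta\,dt$. Averaging (1) gives $Lx\ge A-c$, and $x$ vanishes outside $\mathcal M$. The vector $Lx$ vanishes outside $\mathcal D$ and sums to zero, which proves the first assertion.

Let $h=h[A,c]$ and suppose $\mathcal M\subseteq\operatorname{supp}h$. Then $L(x-h)\ge0$ on $\operatorname{supp}h$, and $x-h=0$ on the nonempty complement. The maximum principle gives $x\ge h$, so $\mathcal M=\operatorname{supp}h$. ∎

### 4.2. Confinement on Arbitrary Networks

We first show that an area stays at rest if it is surrounded by a wide zone with spare capacity and moderate signals.

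**Lemma 3.** Assume A1 with $\sigma=1$. Let $\varepsilon\in(0,1)$ and $K\ge1$. There are $\gamma,\vartheta>0$, depending only on $\Lambda,\kappa,\varepsilon,K$, with the following property. Let $r\ge3/\gamma$ be an integer. Suppose that $A_k\le c_k-\varepsilon$ and $|s_k(t)|\le K$ for all $k\in N_r(j)$ and all $t$, and that

$$Y(t):=e^{-\gamma r}\sum_{k\in N_r(j)}(s_k^2+\theta_k^2)+\delta\,|N_r(j)|\le\vartheta\quad\text{for all }t.$$

Then, for all $t$,

$$|s_j|\le\delta,\qquad|\theta_j|\le\delta/\kappa,\qquad|\omega_j|\le2\delta,\qquad|(L\theta)_j|\le\varepsilon/2. \tag{6}$$

*Proof.* Choose $\gamma\le1$ with $\gamma^2\le\kappa\varepsilon/(\Lambda K)$, and put

$$\phi_k:=\big(e^{-\gamma\operatorname{dist}(j,k)}-e^{-\gamma r}\big)^+.$$

Only lines with both ends in $N_r(j)$ contribute to (5). On such a line, $|\nabla\phi|\le\gamma(\hat\phi+e^{-\gamma r})$. Consequently $\hat\phi\le2\phi_k+e^{-\gamma r}$ for either end $k$. Young's inequality gives

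$$\sum_{\mathcal E}B|\hat s\,\nabla\phi\,\nabla\theta|\le\frac\kappa2\sum_{\mathcal E}B\hat\phi(\nabla\theta)^2+\frac{\gamma^2\Lambda}{2\kappa}\sum_k\phi_ks_k^2+CY.$$

For $k\in N_r(j)$, the controller (3) gives

$$s_k(u_k-q_k)\ge\varepsilon|s_k|-3\Lambda\delta\ge\frac\varepsilon Ks_k^2-3\Lambda\delta.$$

Substituting both bounds in (5),

$$\dot V_\phi\le-\sum_k\phi_k\Big(D'_k\omega_k^2+\frac{\varepsilon}{2K}s_k^2\Big)-\frac\kappa2\sum_{\mathcal E}B\hat\phi(\nabla\theta)^2+CY.$$

Since $\kappa^2\theta_k^2\le2s_k^2+2\omega_k^2$, the right side is at most $-V_\phi/C+C\vartheta$. As $V_\phi(0)=0$, we obtain $V_\phi\le C\vartheta$.

Because $\gamma r\ge3$, we have $\phi\ge1/4$ on $N_1(j)$. Hence $D'_j|\omega_j|+|(L\theta)_j|\le C\sqrt\vartheta\le\varepsilon/2$ if $\vartheta$ is small. By (4), $M_j\frac{d}{dt}|s_j|\le-\varepsilon/2$ almost everywhere on the set where $|s_j|>\delta$. Thus $|s_j|$ never exceeds $\delta$. The bounds on $\theta_j$ and $\omega_j$ follow from the first equation of (4). ∎

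**Theorem 4.** Assume A1, $\delta=0$, and $B_{jk}\ge1/\Lambda$ on every line. Let $X:=\{j:E_j>\sigma/2\}$. Then $\mathcal M\subseteq N_r(X)$, where $r$ depends only on $\Lambda$, $\kappa$ and $\|E\|_1/\sigma$.

*Proof.* Put $\Phi:=\omega^TD'\omega+\kappa\theta^TL\theta$. By (2), (3) and (5),

$$\dot V\le-\Phi-\sum_k(1-E_k)|s_k|.$$

If $X$ is empty, then $V\equiv0$. Otherwise let $m:=\lceil2\|E\|_1\rceil$. If $n\le m$, then $N_m(X)=N$, so assume $n>m$.

At a given time, take a connected set of $m$ areas that contains a maximizer of $|s_k|$. One of them has $|s_k|\le\|s\|_1/m$, and $|\nabla s|\le C\sqrt\Phi$ on every line. Thus $\|s\|_\infty\le\|s\|_1/m+Cm\sqrt\Phi$, and

$$\dot V\le-\Phi-\|s\|_1+\|E\|_1\|s\|_\infty\le-\tfrac12(\Phi+\|s\|_1)+Cm^4.$$

Also $V\le C(\Phi+\|s\|_1^2)$. Therefore $V$ decreases whenever it exceeds $Cm^8$, and $\sum_k(s_k^2+\theta_k^2)\le Cm^8$ at all times. For large $r$, Lemma 3 applies at every $j\notin N_r(X)$, with $\varepsilon=1/2$ and $K=Cm^4$. ∎

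### 4.3. Size of the Disturbed Region

Theorem 4 bounds a distance, and the resulting bound on $|\mathcal D|$ is far from Theorem 2. To close the gap, we restrict the geometry.

- **A2:** For some $d\ge1$, $\ |N_r(j)|\le\Lambda(1+r)^d$ for all $j$ and $r\ge0$.

This holds with $d=2$ and a suitable $\Lambda$ if the areas are uniformly separated points of the plane and the lines have bounded length.

The next lemma concerns the open loop. Its proof uses the method of Combes and Thomas (1973) and an $\ell^p$ sector inequality (cf. Liskevich and Perelmuter, 1995). Passing from $\ell^2$ to $\ell^\infty$ by a growth condition is familiar from spectral theory (Sturm, 1993).

**Lemma 5.** Assume A1 and A2. There is a symmetric nonnegative matrix $Q$, with row sums at most one, such that under every strategy

$$|\omega_j(t)-\omega_j(t')|\le\Gamma\,\big(Q(A+c)\big)_j\,|t-t'|^{1/2}\qquad\text{for all }j,t,t'. \tag{7}$$

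Moreover, $\sum_{k\notin N_\ell(j)}Q_{jk}\le\zeta(\ell)$, where $\zeta(\ell)\to0$ as $\ell\to\infty$. The constant $\Gamma$ and the function $\zeta$ depend only on $\Lambda$ and $d$.

*Proof.* For matrices, $\|\cdot\|_\infty$ denotes the largest absolute row sum. Put

$$R:=4\Lambda^2,\qquad p:=8d,\qquad\eta:=\min\Big\{\frac1{4p},\frac1{4R\Lambda^2}\Big\}.$$

*Step 1: a contour.* For $|z|\ge R$, a Neumann series around $z^2M$ gives $\|Z^{-1}\|_\infty\le2\Lambda/|z|^2$. For $\rho:=|z|\in(0,R]$ and $\pi/2\le\arg z\le\pi/2+\eta$,

$$\operatorname{Im}(x^*Zx)=\operatorname{Im}z\,\big(x^*Dx+2\operatorname{Re}z\;x^*Mx\big)\ge\frac{\rho}{4\Lambda}\|x\|_2^2. \tag{8}$$

Hence all poles of $zZ^{-1}$ lie inside the sector $\Sigma:=\{|\arg z|>\pi/2+\eta,\ |z|<R\}$. For $t>0$,

$$\dot g(t)=\frac1{2\pi i}\oint_{\partial\Sigma}e^{zt}z^2Z(z)^{-1}\,dz. \tag{9}$$

In the next two steps, $z$ lies on the upper ray of $\partial\Sigma$. The lower ray follows by conjugation.

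*Step 2: decay in space.* Fix $j$. Let $W:=\operatorname{diag}(e^{\gamma\operatorname{dist}(j,k)})$, with $\gamma:=\rho/(16\Lambda^2)$. The entries of $WZW^{-1}-Z$ are bounded by $2\gamma B_{kl}$, so its spectral norm is at most $2\gamma\Lambda=\rho/(8\Lambda)$. By (8), $\|WZ^{-1}W^{-1}\|_2\le8\Lambda/\rho$. Since $Z$ is symmetric,

$$|(Z^{-1})_{jk}|\le\frac{8\Lambda}\rho\,e^{-\rho\operatorname{dist}(j,k)/(16\Lambda^2)}. \tag{10}$$

*Step 3: low frequencies.* For complex $w$, put $f(w):=|w|^{p-2}w$ and $\psi(w):=\operatorname{Im}w+p\operatorname{Re}w$. If $w$ moves with velocity $a$, then

$$a\,\frac{d}{d\tau}\overline{f(w)}=|w|^{p-2}|a|^2+(p-2)|w|^{p-4}\operatorname{Re}(\bar wa)\,\bar wa.$$

The real part is at least $|w|^{p-2}|a|^2$. The imaginary part is at most $p$ times that quantity in modulus. Integrating along a segment gives $\psi\big((w-w')\overline{(f(w)-f(w'))}\big)\ge0$.

Summing over the lines, $\psi\big(\sum_k\overline{f(x_k)}(Lx)_k\big)\ge0$ for every complex vector $x$. Also $\psi(z)\ge\rho/2$ and $|\psi(w)|\le2p|w|$. For $\rho\le\rho_0:=1/(8p\Lambda^2)$, Hölder's inequality therefore gives

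$$2p\|x\|_p^{p-1}\|Zx\|_p\ge\psi\Big(\sum_k\overline{f(x_k)}(Zx)_k\Big)\ge\Big(\frac\rho{2\Lambda}-2p\Lambda\rho^2\Big)\|x\|_p^p\ge\frac\rho{4\Lambda}\|x\|_p^p.$$

So $Z^{-1}$ has norm at most $C/\rho$ on $\ell^p$. Apply it to a vector supported on $N_{\rho^{-2}}(j)$, with suitably chosen entries of modulus one. By A2,

$$\sum_{k\in N_{\rho^{-2}}(j)}|(Z^{-1})_{jk}|\le C\rho^{-1}|N_{\rho^{-2}}(j)|^{1/p}\le C\rho^{-5/4}.$$

By (10) and A2, the rest of the row sums to at most $C$. For $\rho_0\le\rho\le R$, they bound the entire row by $C$. Thus $\|Z^{-1}\|_\infty\le C|z|^{-5/4}$ on $\partial\Sigma\setminus\{0\}$.

*Step 4: the time domain.* On $\partial\Sigma$, we have $\operatorname{Re}z\le-|z|\sin\eta$. Hence (9) yields

$$\|\dot g(t)\|_\infty\le C\int_0^R\rho^{3/4}e^{-\rho t\sin\eta}d\rho+Ce^{-Rt\sin\eta}\le C(1+t)^{-7/4}. \tag{11}$$

Define $\Gamma Q_{jk}:=2\int_0^\infty\sqrt\tau\,|\dot g_{jk}(\tau)|\,d\tau$. By (11), a constant $\Gamma=\Gamma(\Lambda,d)$ makes the row sums of $Q$ at most one.

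Now $g=-\int_0^\infty\dot g(\tau)\mathbf 1_{[0,\tau]}\,d\tau$. A shift by $T$ changes $\mathbf 1_{[0,\tau]}$ in $L^1$ by $2\min(\tau,T)\le2\sqrt{\tau T}$. Therefore

$$\|g_{jk}-g_{jk}(\cdot-T)\|_{L^1}\le\Gamma Q_{jk}\sqrt T.$$

Since $|q_k-u_k|\le A_k+c_k$, this proves (7).

Finally, the state matrix of (1) couples only neighbors and has row sums at most $3\Lambda^2$. Its exponential series gives

$$\sum_{k\notin N_\ell(j)}|\dot g_{jk}(\tau)|\le\Lambda\sum_{m\ge\ell}(3\Lambda^2)^{m+1}\frac{\tau^m}{m!}.$$

This tends to zero for each $\tau$. Dominated convergence, with the bound (11), provides $\zeta$. ∎

By (7), the inertial force averaged over a window of length $T$ is of order $T^{-1/2}$. It can therefore be absorbed into a small change of the static problem, as the next lemma shows.

**Lemma 6.** Assume A1 and A2 with $\sigma=1$, and let $\varepsilon\in(0,1/2]$. There are $r$ and $\delta_0>0$, depending only on $\Lambda,d,\kappa,\varepsilon$, with the following property. If $\delta\le\delta_0$ and

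$$h\ge0,\qquad Lh\ge E+\varepsilon QE-(1-\varepsilon)\mathbf 1, \tag{12}$$

then (6) holds at every $j\notin N_r(\operatorname{supp}h)$, for every admissible $q$.

*Proof.* We take $\delta_0\le1$ and set

$$T:=\Big(\frac{4\Lambda^2\Gamma}\varepsilon\Big)^2,\qquad\Omega:=\Gamma\Big(\frac{4\Lambda}\varepsilon+2\Lambda\Big)\sqrt{5T},\qquad K:=\frac2\kappa\big(2+(1+\kappa T)\Omega\big).$$

A bar will denote the average over $[t-T,t]$. Averaging (1) gives

$$D\dot{\bar\theta}+L\bar\theta=\bar q-\bar u-M\,\frac{\omega(t)-\omega(t-T)}T. \tag{13}$$

Since $A+c\le E+2\Lambda\mathbf 1$, inequality (7) has two consequences.

- (a) The $j$th entry of the last term of (13) is at most $\frac\varepsilon2\big((QE)_j+1\big)$ in modulus.
- (b) If $(QE)_j\le4\Lambda/\varepsilon$, then $\omega_j$ varies by at most $\Omega$ on any interval of length $5T$.

We claim that

$$|\bar\theta_j(t)|<h_j+K\qquad\text{for all }j\text{ and }t. \tag{14}$$

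Otherwise, let $t_0$ be the first time of equality, attained at area $j$. By symmetry, we may assume $\bar\theta_j(t_0)=H:=h_j+K$. At $t_0$, we have $\dot{\bar\theta}_j\ge0$ and $(L\bar\theta)_j\ge(Lh)_j$. By (13) and (a), and then by (12) and (2),

$$0\le-(Lh)_j+A_j-\bar u_j+\frac\varepsilon2\big((QE)_j+1\big)\le c_j-\bar u_j-\frac\varepsilon2\big((QE)_j+1\big). \tag{15}$$

In particular, $\bar u_j(t_0)<c_j$. As $c_j-\bar u_j\le2\Lambda$, inequality (15) also gives $(QE)_j\le4\Lambda/\varepsilon$, so (b) applies at $j$.

The increment $\bar\theta_j(t_0)-\bar\theta_j(t_0-4T)$ lies in $[0,2H]$. By the mean value theorem, it equals $4T\omega_j(t_1)$ for some $t_1\in[t_0-5T,t_0]$. Hence

$$-\Omega\le\omega_j\le\frac H{2T}+\Omega\qquad\text{on }[t_0-T,t_0].$$

The angle $\theta_j$ equals $H$ somewhere in this window, so $\theta_j\ge H/2-T\Omega$ throughout it. It follows that

$$s_j\ge\frac{\kappa K}2-(1+\kappa T)\Omega=2>\delta$$

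on the whole window. Then (3) gives $\bar u_j(t_0)=c_j$, a contradiction. This proves (14).

Now let $h_k=0$. Then $(Lh)_k\le0$, so (12) gives $E_k+\varepsilon(QE)_k\le1-\varepsilon$. Hence $A_k\le c_k-\varepsilon$, and (b) applies at $k$. By (14) and the same mean value argument,

$$|\omega_k|\le\frac K{2T}+\Omega,\qquad|\theta_k|\le\frac{3K}2+T\Omega\qquad\text{at all times.}$$

So $|s_k|,|\theta_k|\le K_1$ outside $\operatorname{supp}h$, for a constant $K_1\ge1$.

Take $\gamma$ and $\vartheta$ from Lemma 3 for $\varepsilon$ and $K_1$. If $j\notin N_r(\operatorname{supp}h)$, then A2 gives

$$Y\le\Lambda(1+r)^d\big(2K_1^2e^{-\gamma r}+\delta\big).$$

This is at most $\vartheta$ if we first choose $r\ge3/\gamma$ large and then $\delta_0$ small. Lemma 3 completes the proof. ∎

We can now state the main result.

**Theorem 7.** Assume A1, A2 and $\delta=0$. There is a constant $C_0$, depending only on $\Lambda$, $d$ and $\kappa$, such that the following assertions are true under the controller (3).

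1. The disturbed region satisfies $|\mathcal D|\le C_0\|E\|_1/\sigma$.
2. If $|A_j-c_j|\ge\sigma$ for all $j$, then $|\mathcal D|\le2\Lambda C_0|\mathcal D'|$, where $\mathcal D'$ is the disturbed region of any other strategy.

*Proof.* Take $\varepsilon=1/2$ in Lemma 6, and put $C_0:=3\Lambda(2+r)^d$. If $3\|E\|_1>n$, the first assertion is trivial.

Otherwise $\mu:=E+\frac12QE$ satisfies $\|\mu\|_1\le\frac32\|E\|_1\le n/2$, since $Q$ is symmetric. The vector $h:=h[\mu,\frac12\mathbf 1]$ satisfies (12), and Lemma 1 gives $|\operatorname{supp}h|\le3\|E\|_1$. By Lemma 6, $\mathcal D\subseteq N_{r+1}(\operatorname{supp}h)$. By A2, this set has at most $C_0\|E\|_1$ elements.

For the second assertion, we may assume $\mathcal D'\ne N$. The hypothesis gives $E_j\le2(A_j-c_j)^+$. By Theorem 2,

$$\|E\|_1\le2\sum_{j\in\mathcal D'}(A_j-c_j)^+\le2\sum_{j\in\mathcal D'}(c_j-A_j)^+\le2\Lambda|\mathcal D'|.\qquad∎$$

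For instance, let all capacities equal $c$, and let a single area have a variation, of amplitude $F>c$. Every strategy disturbs at least $\min(n,F/c)$ areas, and the controller (3) disturbs at most $C_0F/c$. One region serves for all waveforms and all times. Hence **P1** and **P2** are solved, up to a constant factor, under the hypotheses of Theorem 7.

### 4.4. Asymptotic Stability

Confinement is recovered from any initial state.

**Theorem 8.** Assume A1, A2, $\delta=0$ and $C_0\|E\|_1<n\sigma$. For each admissible $q$, every trajectory of (1) and (3) converges exponentially to the trajectory that starts from rest. In particular, $\theta_j,\omega_j\to0$ for all $j\notin\mathcal M$. The rate may depend on the network and the initial state.

*Proof.* Mark the trajectory from rest by a superscript $0$, and differences from it by a tilde. By the hypothesis, some area $j$ lies outside the set $N_r(\operatorname{supp}h)$ of the previous proof. By (6) and (4), $s_j^0\equiv0$ and $|u_j^0|=|q_j-(L\theta^0)_j|\le c_j-1/4$ almost everywhere. Thus $\tilde s_j\tilde u_j\ge|\tilde s_j|/4$, while $\tilde s_k\tilde u_k\ge0$ for every $k$.

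Applying (5) to the difference gives

$$\dot V\le-\tilde\omega^TD'\tilde\omega-\kappa\tilde\theta^TL\tilde\theta-|\tilde s_j|/4.$$

So $\tilde s_j$ is bounded, and $|\tilde s_j|$ dominates a multiple of $\tilde s_j^2$. The resulting quadratic form in $(\tilde\theta,\tilde\omega)$ is positive definite, because the graph is connected. Hence $V$ decays exponentially. ∎

## 5. Robustness Analysis

### 5.1. Finite Gain and Measurement Errors

Consider the saturated proportional-integral controller

$$u_j=\operatorname{sat}_{[-c_j,c_j]}\big(k_j(\omega_j+\kappa\theta_j+w_j)\big),\qquad k_j\ge2c_j/\delta,$$

where the measurement error satisfies $|w_j(t)|\le\delta/2$. It is an instance of (3). So is an on-off load with hysteresis thresholds $\pm\delta$.

**Corollary 9.** Assume A1 and A2. There is $\delta_0>0$, depending only on $\Lambda,d,\kappa$, and a set $S$ with $|S|\le C_0\|E\|_1/\sigma$, such that the following holds. If $\delta\le\delta_0\sigma$, every trajectory from rest under an admissible imbalance satisfies $|\omega_j|\le2\delta$ and $|\theta_j|\le\delta/\kappa$ for all $j\notin S$ and all $t$.

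*Proof.* Take $S=N_r(\operatorname{supp}h)$ from the proof of Theorem 7, or $S=N$ in its trivial case, and apply Lemma 6. ∎

Neither the required accuracy nor the deviation outside $S$ depends on the size of the sources.

### 5.2. Faulty Loads

Wang et al. (2018) name attacks on controllers as a topic for further study. An attack that respects the load limits is a special case of the present model.

**Corollary 10.** Assume A1, A2 and $\delta=0$. If a fixed set of $m$ loads acts arbitrarily within its limits and the others follow (3), at most $C_0(\|E\|_1/\sigma+2\Lambda m)$ areas are disturbed.

*Proof.* A faulty load differs from (3) by at most $2c_j$. Include this difference in $q_j$. The shortage $E_j$ grows by at most $2\Lambda\sigma$, and Theorem 7 applies. ∎

These two corollaries resolve **P3**.

**Remark 2 (Integrator errors).** A constant offset $o$ in the integrators is equivalent to a constant imbalance $Lo$ and a change of the initial state. A persistent bias in a frequency sensor makes the offset grow, as in all pure decentralized integral control (Weitenberg et al., 2019). That case is not covered.

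## 6. Case Studies

The three cases below are treated analytically. Whenever (3) is used, $\delta=0$.

### 6.1. Uniform Meshes

On a uniform mesh with large sources, communication and foresight cannot even improve the leading constant.

**Theorem 11.** Let the graph be the torus $(\mathbb Z/m\mathbb Z)^d$, $m\ge3$, with equal line parameters and equal capacities $c$. Assume A1 with $\sigma=c$; inertia and damping may vary between areas. For every $\varepsilon'>0$ there is $F_0>1$, depending only on $\varepsilon',\Lambda,d,\kappa$, with the following property. If every $A_j$ is either zero or at least $F_0c$, then the controller (3) achieves

$$|\mathcal D|\le(1+\varepsilon')\min\{n,\|A\|_1/c\}\le(1+\varepsilon')|\mathcal D'|,$$

where $\mathcal D'$ is the disturbed region of any strategy.

*Proof.* The second inequality follows from Theorem 2. For the first, normalize $c=1$, so that $E=A$. Assumption A2 holds once $\Lambda\ge2^d$. Fix $\varepsilon\in(0,1/2]$ and take $r$ from Lemma 6. We may assume $(1+\varepsilon)\|A\|_1\le(1-\varepsilon)n$, since otherwise (16) below is trivial.

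Let $X:=\operatorname{supp}A$, so that $|X|\le\|A\|_1/F_0$. For an integer $\ell$, split $\mu:=A+\varepsilon QA$ into its part $\mu'$ on $N_\ell(X)$ and the rest $\mu''$. By Lemma 5, $\|\mu''\|_1\le\zeta(\ell)\|A\|_1$.

Let $\Pi:=I-L/(2b)$ be the lazy random walk, where $b$ is the common value of $b_j$. Define

$$h_0:=\frac1{2b}\sum_{i=0}^{\ell-1}\Pi^i\mu',\qquad\tilde\mu:=\Pi^\ell\mu'+\mu'',\qquad h_1:=h[\tilde\mu,(1-\varepsilon)\mathbf 1].$$

Then $Lh_0=\mu-\tilde\mu$, so $h_0+h_1$ satisfies (12). Also $\operatorname{supp}h_0\subseteq N_{2\ell}(X)$. By Lemma 6,

$$\mathcal D\subseteq N_{2\ell+r+1}(X)\cup N_{r+1}(\operatorname{supp}h_1).$$

Lazy walks on $\mathbb Z^d$ from two given points can be coupled, one coordinate at a time, to meet almost surely. Projecting to the torus, we obtain

$$\|\tilde\mu(\cdot+y)-\tilde\mu\|_1\le\zeta_1(\ell)\|A\|_1\qquad\text{for all }y\in N_{r+1}(0),$$

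where $\zeta_1(\ell)\to0$ uniformly in $m$ and $A$. By translation invariance and Lemma 1, $\nu:=\tilde\mu-Lh_1$ obeys the same bound.

Since $\nu=1-\varepsilon$ on $\operatorname{supp}h_1$, every $x\in N_{r+1}(\operatorname{supp}h_1)$ satisfies

$$1-\varepsilon\le\nu(x)+\sum_{y\in N_{r+1}(0)}|\nu(x+y)-\nu(x)|.$$

Summing over $x$ and using $\|\nu\|_1\le(1+\varepsilon)\|A\|_1$, we conclude that

$$|\mathcal D|\le\Big[\frac{1+\varepsilon+\Lambda(2+r)^d\zeta_1(\ell)}{1-\varepsilon}+\frac{\Lambda(2\ell+r+2)^d}{F_0}\Big]\|A\|_1. \tag{16}$$

Choose $\varepsilon$ small, then $\ell$ large, and then $F_0$ large. ∎

### 6.2. Overdamped Networks

With enough damping, the static allocation gives the exact answer on every graph. The proof uses the change of variables of Baesens and MacKay (2004).

**Theorem 12.** Assume A1, $D_j^2\ge4M_jb_j$ for all $j$, and $\|A\|_1\le\|c\|_1$. Let $h=h[A,c]$. Under the controller (3), $|\theta_j(t)|\le h_j$ for every admissible imbalance. Moreover, $\mathcal M=\operatorname{supp}h$ and $\sum_{j\in\mathcal M}c_j\le\|A\|_1$.

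*Proof.* Put $\tau_j:=2M_j/D_j$ and $\xi_j:=\theta_j+\tau_j\omega_j$. For $\varepsilon>0$, let $H_j(t):=h_j+\varepsilon(1+t)$. Suppose that some $|\xi_j|$ first reaches $H_j$ at time $t_0$, say with $\xi_j>0$.

Each $\theta_k$ is an exponential average of the past of $\xi_k$, so $|\theta_k(t_0)|\le H_k(t_0)$. Thus, at $t_0$, we have $\omega_j\ge0$ and $s_j=\kappa\xi_j+(1-\kappa\tau_j)\omega_j>0$. Hence $u_j=c_j$ near $t_0$, and there

$$\tfrac12D_j\dot\xi_j\le-\tfrac12D_j\omega_j-(L\theta)_j+A_j-c_j.$$

At $t_0$, we have $(L\theta)_j\ge(Lh)_j-b_j\tau_j\omega_j$, and $b_j\tau_j\le D_j/2$. The right side is therefore nonpositive at $t_0$. By its continuity, $\dot\xi_j<\varepsilon$ almost everywhere near $t_0$, which contradicts the choice of $t_0$.

Letting $\varepsilon\to0$ gives $|\theta_j|\le h_j$. The other claims follow from Theorem 2 and Lemma 1. ∎

### 6.3. Lightly Damped Trees

Without polynomial growth or heavy damping, the linear bound can fail for every strategy. Consider a complete tree of depth $H$ in which each area other than a leaf has $k+1$ neighbors, $k\ge2$. Let the parameters $M,D,B,c$ be uniform. The root has amplitude $F>c$, and all other amplitudes are zero. Define

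$$\beta:=D\sqrt{\frac{k+1}{MB}},\qquad\chi:=\frac{\beta+\sqrt{\beta^2+4k}}2,\qquad\alpha:=\frac{\log k}{\log\chi}.$$

If $\beta<k-1$, then $1<\alpha<2$. Moreover, $\alpha\to2$ as $D\to0$.

**Theorem 13.** If $\beta<k-1$, there is $C_1>0$, depending only on $k$ and $\beta$, such that every strategy has

$$|\mathcal D|\ge\min\{H,\ C_1(F/c)^\alpha\}.$$

*Proof.* Let $a:=\sqrt{(k+1)B/M}$ and $\lambda:=Ma^2-iDa$. Define a function $\varphi$ of the level by

$$\varphi_0=1,\qquad\varphi_1=\frac{i\beta}{k+1},\qquad k\varphi_{m+1}=i\beta\varphi_m-\varphi_{m-1}.$$

Then $L\varphi=\lambda\varphi$ except at the leaves. The characteristic roots are $i(\beta\pm\sqrt{\beta^2+4k})/(2k)$, so $|\varphi_m|\le C(\chi/k)^m$. Level $m$ has at most $2k^m$ areas. Splitting a nonempty set $S$ at level $\log_k|S|$ therefore gives

$$\sum_{j\in S}|\varphi(j)|\le C|S|^{1/\alpha}. \tag{17}$$

Suppose $|\mathcal D|<H$. Then some level $m\in\{1,\dots,H\}$ contains no disturbed area, and $\theta\equiv0$ on levels $m-1$ and $m$. Inject $F\cos at$ at the root, and let $y:=\sum_j\varphi(j)\theta_j$, summed over the levels less than $m$. Both $y$ and $\dot y$ are bounded.

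Summation by parts has no boundary terms, so (1) gives

$$\frac d{dt}\Big[e^{-iat}\big(M\dot y+(D+iaM)y\big)\Big]=e^{-iat}(M\ddot y+D\dot y+\lambda y)=e^{-iat}\Big(F\cos at-\sum_j\varphi(j)u_j\Big).$$

The root belongs to $\mathcal D$ by Theorem 2, so $u_j=0$ almost everywhere outside $\mathcal D$. Averaging over time yields $F/2\le c\sum_{j\in\mathcal D}|\varphi(j)|$. The result follows from (17). ∎

## 7. Conclusion

We have studied how locally a linearized power network can absorb a variation that exceeds the local load capacity. For networks with bounded parameters started from equilibrium, the answer depends on geometry and damping.

1. **Polynomial growth:** local ideal relays confine every admissible variation to a region whose size is at most linear in the shortage. This is optimal up to a constant when no area is borderline, and asymptotically optimal on uniform periodic meshes with only large sources.
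2. **Heavy damping:** on any graph with enough total capacity, the frequency deviates exactly on the support of the static allocation.
3. **Deep, lightly damped regular trees:** every strategy disturbs a superlinear number of areas.

The constants have not been optimized, and they grow as the damping decreases. Confinement also has a price: the loads near a source work at full capacity, so the variation is not shared at least cost. The optimal exponent on trees, and the corresponding theory for nonlinear power flows, remain open.
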